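# The Functional Equation of Irreducible, Spatially Periodic Markov Renewal Programs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the average return optimality equation of a Markov renewal program on $\mathbb Z^d\times\{1,\dots,N\}$ with translation invariant data, finitely many alternatives and bounded jumps, in which every policy is irreducible. For a gain rate above the critical one, the slopes of the plane (linear plus periodic) solutions form the boundary of a polyhedron. We prove that every Lipschitz solution is, to first order at infinity, a maximum of $n^*$ plane solutions, where $n^*$ is at most the number of facets of this polyhedron, and that the $n^*$ slopes satisfy a matching condition.

Every non-empty set of slopes with no two on a common facet occurs, and it determines the solution up to exactly $n^*$ constants. This gives all Lipschitz solutions if $d=1$. If $d=2$, it gives all except those whose slopes are the full vertex set of a bounded polygon. A topological argument shows that this exception does occur for a controlled nearest-neighbour walk.

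KEY WORDS & PHRASES: *Markov renewal programs, denumerable state space, functional equations, degrees of freedom, controlled random walks*

## I. INTRODUCTION

We study the functional equation

$$(1.1)\qquad v(x)=\max_{k\in K(x)}\Big[q_x^k-gT_x^k+\sum_{x'}P^k_{xx'}v(x')\Big],\qquad x\in\Omega=\mathbb Z^d\times\{1,\dots,N\},$$

where $d\ge1$ and $g$ is a real number. A state $x$ has a *position* $z(x)$ and a *phase* $i(x)$. In norms, differences and scalar products, $x$ stands for its position. The $K(x)$ are finite sets of alternatives, the $q^k_x$ are rewards, and the $T_x^k>0$ are mean holding times. Each probability vector $P^k_{x\cdot}$ has finite support, and all data are invariant under translations by $\mathbb Z^d$. We assume throughout:

**A:** *For every pure stationary policy $f$, periodic or not, the matrix $P(f)$ is irreducible on $\Omega$.*

Property A holds, for instance, when the transitions that have positive probability under all alternatives form a strongly connected graph. Our aim is to describe

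$$V=\{v\mid v \text{ satisfies (1.1) and is Lipschitz}\},$$

where Lipschitz means that $|v(x)-v(x')|\le C(1+|x-x'|)$ for some $C$.

For finite state spaces this question was answered by SCHWEITZER & FEDERGRUEN [13], following ROMANOVSKY [12]. There a solution is determined by $n^*$ constants, one for each class of states that are recurrent under maximal gain policies. AKIAN & GAUBERT [1] extended that theory to convex monotone homogeneous maps of $\mathbb R^N$. On an infinite state space $g$ is no longer unique, and a maximizing process may escape to infinity (cf. KAISE & SHEU [10]). The degrees of freedom must then be sought among the ways of escaping.

Two neighbouring problems have known answers. For deterministic transitions the equation is max-plus linear, and its solutions are suprema over a Martin boundary (AKIAN, GAUBERT & WALSH [2]). If instead the alternatives are all distributions on the nearest neighbours, rewarded by their entropy, the equation is linear in $e^v$. Its solutions are then $\log\int e^{p\cdot x}\mu(dp)$, for arbitrary measures $\mu$ on a convex surface (CHOQUET & DENY [5], DOOB, SNELL & WILLIAMSON [6]). In both cases a solution can combine a continuum of slopes. Neither superposition principle applies to (1.1), and we find that finitely many noisy alternatives are far more rigid.

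To state the results, give each displacement $z$ an extra reward $p\cdot z$ and forget the position. This leaves an $N$-state program, whose maximal gain rate $\gamma(p)$ is a maximum of finitely many affine functions of $p\in\mathbb R^d$. Let $g_0=\inf\gamma$. The set $V$ is empty for $g<g_0$, and it contains only plane solutions for $g=g_0$. For $g>g_0$, let $m$ be the number of facets of the polyhedron

$$\Gamma=\{p\mid\gamma(p)\le g\}.$$

We prove the following.

1. Every $v\in V$ has $n^*\le m$ *slopes* $p_\alpha\in\partial\Gamma$, with $v(x)=\max_\alpha p_\alpha\cdot x+o(|x|)$. The slopes satisfy a matching condition (theorem 4.3).
2. Call a non-empty subset of $\partial\Gamma$ *separated* if no facet contains two of its points. Every separated set is the slope set of a family of solutions with exactly $n^*$ free constants. These *regular* solutions are precisely those for which the error $o(|x|)$ is bounded (theorem 5.2 and corollary 5.3).
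3. If $d=1$, all members of $V$ are regular. If $d=2$, a member of $V$ is regular unless $\Gamma$ is bounded and the slopes are all its vertices (corollary 4.4).
4. This exception occurs for a nearest-neighbour walk on $\mathbb Z^2$ (theorem 6.2).

We do not parametrize the non-regular solutions, nor do we prove that the matching condition is sufficient.

Our main idea is that each slope of a solution must occupy, on the diffusive scale, the route of one periodic policy, and that noise prevents two slopes from occupying the same route. The comparison of a solution with its translates goes back to [5]. Logarithms of exponential sums were used as barriers for maxima of planes by MONNEAU, ROQUEJOFFRE & ROUSSIER-MICHON [11], for a curvature equation.

Section II contains notation and preliminaries. Section III describes the behaviour of a solution along its maximizing process. Section IV proves the finiteness theorem, and section V obtains the $n^*$ degrees of freedom. Section VI treats connectedness and the exceptional solution.

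## II. NOTATIONS AND PRELIMINARIES

Put $r_x^k=q_x^k-gT_x^k$, and write (1.1) as $v=Qv$. The operator $Q$ is monotone and convex, and it commutes with translations and with the addition of constants. Let $o=(0,1)$ and $\delta_zv(x)=v(x+z)-v(x)$.

A *policy* is pure and stationary. It is *maximizing* for $v$ if it attains all maxima in (1.1), and *periodic* if it depends only on the phase. The successive states are $X_0,X_1,\dots$. Positive constants $c,C$ may change from line to line, and may depend on the solution or the slopes under discussion.

Under a periodic policy $f$ the phases form an irreducible finite Markov chain. Let $r(f)$ and $b(f)$ be the equilibrium means of the reward $r$ and of the displacement in one transition. Then

$$(2.1)\qquad\lambda(p)=\max_{f\text{ periodic}}\,[r(f)+p\cdot b(f)]$$

has the sign of $\gamma(p)-g$.

We use the following facts on irreducible finite programs ([13], theorem 3.1 and remark 2). For each $p$ there is exactly one function $u_p(x)=p\cdot x+\chi_p(i(x))$ with $u_p(o)=0$ for which $Qu_p-u_p$ is constant, and

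$$(2.2)\qquad Qu_p=u_p+\lambda(p).$$

Call an alternative *$p$-optimal* if it attains the maximum in $Qu_p$. A periodic policy attains the maximum in (2.1) if and only if all its alternatives are $p$-optimal. The $u_p$ with $\lambda(p)=0$, plus constants, are the *plane solutions*.

For each $p$, the vector $\chi_p$ equals one of finitely many affine functions of $p$. It is therefore locally bounded and, by uniqueness, continuous.

Let $U(x)\in\mathbb R^{d+N}$ consist of the position of $x$ and the indicator vector of its phase. Then $u_p=\ell_p\cdot U$ with $\ell_p=(p,\chi_p)$. Under any policy,

$$M_n=\sum_{j<n}\big(U(X_{j+1})-E[U(X_{j+1})\mid X_j]\big)$$

is a martingale with bounded increments. In particular, $E|M_n|^2\le Cn$ and $M_n/n\to0$ a.s.

**LEMMA 2.1.**

(a) *For every $R$ there are $L$ and $\kappa>0$ such that, under every policy, $x'$ is reached from $x$ within $L$ steps with probability at least $\kappa$ whenever $|x-x'|\le R$.*

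(b) *If $\varphi(X_n)$ has a finite limit a.s. under some policy, then $\max_{|x-X_n|\le R}|\varphi(x)-\varphi(X_n)|\to0$ a.s. for every $R$.*

PROOF. (a) The policies form a compact product space. Those under which $x'$ can be reached from $x$ within $L$ steps form an open set. These sets increase with $L$ and cover the space by property A, so one $L$ serves for all policies. Up to translation there are finitely many pairs $(x,x')$ to consider, and the positive transition probabilities are bounded away from zero.

(b) Suppose the maximum exceeds $\varepsilon$ infinitely often. By part (a) and the conditional Borel–Cantelli lemma, $\max_{l\le L}|\varphi(X_{n+l})-\varphi(X_n)|$ then a.s. exceeds $\varepsilon$ infinitely often too. This event has probability zero. □

**LEMMA 2.2.** *Let $f$ be maximizing for $v\in V$. Suppose that a sequence of states $x_n$ and a vector $p$ satisfy*

$$(2.3)\qquad\max_{|x-x_n|\le R}|\delta_zv(x)-p\cdot z|\to0\qquad\text{for all } z\in\mathbb Z^d\text{ and all }R.$$

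*Then $\lambda(p)=0$, the oscillation of $v-u_p$ on $\{|x-x_n|\le R\}$ tends to zero for every $R$, and $f(x_n)$ is $p$-optimal for all large $n$.*

PROOF. The solutions $v(\cdot+z(x_n))-v(o+z(x_n))$ have a common Lipschitz bound. Each of their pointwise limit points is a solution of the form $p\cdot x+\chi(i(x))$ that vanishes at $o$. Hence it equals $u_p$, and $\lambda(p)=0$. This proves the first two assertions.

It follows that $r^k_x+P^ku_p(x)-u_p(x)$, evaluated at $x=x_n$ and $k=f(x_n)$, tends to zero. This expression takes finitely many values, so it is eventually zero. □

**LEMMA 2.3.** *Let $\lambda(p)=0$. On any path that uses $p$-optimal alternatives at steps $l,\dots,n-1$, and for every $p'$,*

$$(p'-p)\cdot(X_n-X_l)\le(n-l)\lambda(p')+C(p,p')\,(1+|M_n-M_l|).$$

PROOF. Let $\varphi=u_{p'}-u_p$. By (2.2), $P^k\varphi-\varphi\le\lambda(p')$ wherever $k$ is $p$-optimal. Hence

$$\varphi(X_n)-\varphi(X_l)\le(n-l)\lambda(p')+(\ell_{p'}-\ell_p)\cdot(M_n-M_l).$$

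Finally, $\varphi(x)-(p'-p)\cdot x$ is bounded. □

**LEMMA 2.4.** *Let $p,p'$ range over a bounded subset of $\{\lambda=0\}$, with $|p-p'|\ge\delta>0$. There are $c>0$ and $L$ such that, under any periodic policy that is both $p$-optimal and $p'$-optimal,*

$$E_o\big[(u_{p'}-u_p)^+(X_n)\big]\ge c\sqrt n\qquad\text{for } n\ge L.$$

PROOF. The process $Y_n=(u_{p'}-u_p)(X_n)$ is a martingale with bounded increments and $Y_0=0$. Some coordinate vector $e$ has $|(p'-p)\cdot e|\ge\delta/\sqrt d$. Lemma 2.1(a) with $x'=x+e$ and Kolmogorov's inequality give $E(Y_{n+L}-Y_n)^2\ge\kappa\delta^2/d$. Thus $EY_n^2\ge cn$ for $n\ge L$, while $EY_n^4\le Cn^2$. By Hölder's inequality,

$$2EY_n^+=E|Y_n|\ge(EY_n^2)^{3/2}(EY_n^4)^{-1/2}\ge c\sqrt n.\qquad\square$$

The following program will serve as an illustration.

**EXAMPLE 1.** Let $\Omega=\mathbb Z^2$, $q=0$, $T=1$ and $g=\frac12$. The alternatives are the four unit steps. With probability $\frac12$ the chosen step is made, and otherwise a uniformly distributed unit step is made. Property A holds, $u_p(x)=p\cdot x$, and $\gamma(p)=\frac12\max(|p_1|,|p_2|)$. Hence $\Gamma=[-1,1]^2$ and $m=4$.

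## III. PROPERTIES OF MAXIMIZING POLICIES

Fix $v\in V$, and let the process run under a policy $f$ that is maximizing for $v$.

**THEOREM 3.1.** *(The terminal slope.)*

(a) *There is a bounded random vector $S$ such that (2.3) holds a.s. with $x_n=X_n$ and $p=S$. In particular, $\lambda(S)=0$, and the process eventually uses only $S$-optimal alternatives.*

(b) *Let $s(x)=E_xS$. Then $s(X_n)\to S$ a.s., and for all $x,x'\in\Omega$ and $z\in\mathbb Z^d$,*

$$(3.1)\qquad s(x)\cdot z\le\delta_zv(x)\le s(x+z)\cdot z,$$

$$(3.2)\qquad v(x')\ge v(x)+s(x)\cdot(x'-x)-C.$$

(c) *The support $\Lambda$ of the law of $S$ does not depend on the initial state. With $h(\zeta)=\max_{p\in\Lambda}p\cdot\zeta$,*

$$h(x)-o(|x|)\le v(x)\le h(x)+C.$$

PROOF. (a) The translate $w=v(\cdot+z)$ solves (1.1), so $w(x)\ge r_x^{f(x)}+P(f)w(x)$. The function $v$ satisfies the same relation with equality. Hence $\delta_zv(X_n)$ is a bounded supermartingale and converges.

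By lemma 2.1(b), the convergence is uniform within any fixed distance of $X_n$. The identity $\delta_{z+z'}v(x)=\delta_zv(x+z')+\delta_{z'}v(x)$ then shows that the limit is additive in $z$, so it has the form $S\cdot z$. Now apply lemma 2.2.

(b) The vector $S$ is unchanged by a time shift of the path. Hence $s(X_n)=E[S\mid X_0,\dots,X_n]\to S$. The left half of (3.1) is the supermartingale inequality. The right half is the left half for the state $x+z$ and the translation $-z$. Changing the phase at a fixed position changes $v$ by a bounded amount, which gives (3.2).

(c) By irreducibility, the laws of $S$ from different initial states have the same null sets. Since $s(x)\in\operatorname{conv}\Lambda$, inequality (3.2) with $x'=o$ gives the upper bound.

For $p\in\Lambda$ and $\varepsilon>0$, part (b) provides a state $x$ with $|s(x)-p|<\varepsilon$. Then $v(x')\ge p\cdot x'-\varepsilon|x'|-C(x)$ for all $x'$. Applying this to a finite $\varepsilon$-net of $\Lambda$ gives the lower bound. □

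We define the set $\Sigma(v)$ of *slopes* of $v$ as the set of extreme points of $\operatorname{conv}\Lambda$. It is contained in $\Lambda$. It is determined by $h$, and so does not depend on the choice of $f$.

**COROLLARY 3.2.** *If $g<g_0$, then $V$ is empty. If $g=g_0$, then $V$ consists of the plane solutions.*

PROOF. The first assertion follows from $\lambda(S)=0$.

If $g=g_0$, the set $\{\lambda=0\}$ is convex, so it contains every $s(x)$. Suppose that $s$ takes two different values $p,p'$. Then $v\ge\max(u_p,u_{p'})-C$ by (3.2). A periodic policy that is optimal at their midpoint is, by (2.1), optimal at both. Under this policy $(v-u_p)(X_n)$ is a supermartingale, so

$$v(o)\ge E_o\big[(u_{p'}-u_p)^+(X_n)\big]-C.$$

This contradicts lemma 2.4. Hence $s$ is constant, and $v$ is plane by (3.1). □

REMARK 1. The companion equation $g=\max_kP^kg$ of the multichain theory has only constant bounded solutions here. Indeed, it is the case $r=0$ of $v=Qv$. A bounded solution has $\Lambda=\{0\}$, so it is periodic by (3.1), and hence constant. This is why $g$ is a scalar in (1.1).

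## IV. PROPERTIES OF V: THE SLOPES OF A SOLUTION

From now on $g>g_0$. Then $\{\lambda<0\}$ is the non-empty interior of $\Gamma$, and $\{\lambda=0\}=\partial\Gamma$. For each facet $F$, choose a periodic policy $f_F$ with

$$F=\{p\in\Gamma\mid r(f_F)+p\cdot b(f_F)=0\}.$$

This policy is $p$-optimal for all $p\in F$, and $b_F=b(f_F)$ is an outer normal of $F$. The normal cone $\mathcal N(p)$ of $\Gamma$ at $p\in\partial\Gamma$ is generated by the $b_F$ with $p\in F$.

Keep $v$ and $f$ as in section III, and define

$$\psi_p(\zeta)=\sup_x\,[v(x)+s(x)\cdot(\zeta-x)]-p\cdot\zeta,\qquad\zeta\in\mathbb R^d.$$

By (3.2),

$$(4.1)\qquad v(x)-p\cdot x\le\psi_p(z(x))\le v(x)-p\cdot x+C.$$

Since $s(x)\in\operatorname{conv}\Lambda$,

$$(4.2)\qquad\psi_p(\zeta+\eta)\le\psi_p(\zeta)\qquad\text{whenever } h(\eta)\le p\cdot\eta .$$

In particular, (4.2) applies to all $\eta\in\mathcal N(p)$.

We say that $p\in\Lambda$ *$\varepsilon$-occupies the facet $F$ at time $t$* if $p\in F$ and

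$$\psi_p(tb_F+\xi)\ge-\varepsilon(\sqrt t+|\xi|)\qquad\text{for all }\xi\in\mathbb R^d.$$

In words, $v\ge u_p$ in the region that $f_F$ reaches after $t$ steps, up to an error that is small on the diffusive scale.

**LEMMA 4.1.** *(A facet has at most one occupant.) For every $\delta>0$ there is an $\varepsilon>0$ such that, for all large integers $t$, no two points of $\Lambda$ at distance at least $\delta$ both $\varepsilon$-occupy the same facet at time $t$.*

PROOF. If $p$ and $p'$ both $\varepsilon$-occupy $F$ at time $t$, then (4.1) gives

$$(v-u_p)(x)\ge(u_{p'}-u_p)^+(x)-\varepsilon(\sqrt t+|x-tb_F|)-C\qquad\text{for all }x.$$

Run $f_F$ from $o$. The phase chain is finite and irreducible, so $E|X_t-tb_F|^2\le Ct$. Also, $(v-u_p)(X_n)$ is a supermartingale. Taking expectations and using lemma 2.4, we obtain

$$v(o)\ge(c-C\varepsilon)\sqrt t-C,$$

where $c$ depends on $\delta$. This fails for small $\varepsilon$ and large $t$. □

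**LEMMA 4.2.** *(The terminal slope occupies a facet.) Under the maximizing policy $f$:*

(a) *$|X_n|\to\infty$ a.s., from every initial state.*

(b) *For every $\varepsilon>0$, the probability that $S$ $\varepsilon$-occupies some facet at time $t$ tends to one as $t\to\infty$.*

PROOF. We first locate $X_n$, then bound $v(X_n)$ from below, and finally transfer this bound by (4.2).

*Step 1.* Fix a path for which theorem 3.1(a) holds and $M_n/n\to0$. The cone $\mathcal N(S)$ is defined by finitely many inequalities $(p'-S)\cdot\eta\le0$ with $p'\in\Gamma$. The path is eventually $S$-optimal, so lemma 2.3 bounds each $(p'-S)\cdot X_n$ from above by a multiple of $1+|M_n|$.

The distance of a point from a polyhedral cone is at most a constant times its largest violation of the defining inequalities (HOFFMAN [8]). Hence the point $\eta_n\in\mathcal N(S)$ nearest to $X_n$ satisfies

$$(4.3)\qquad|X_n-\eta_n|\le Z\,(1+|M_n|)$$

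for an a.s. finite random variable $Z$.

Fix $p_0$ with $\lambda(p_0)<0$. Lemma 2.3 also gives

$$\liminf_n\,(S-p_0)\cdot X_n/n\ge-\lambda(p_0)>0.$$

This proves (a). By (4.3), the same inequality holds with $\eta_n$ in place of $X_n$. Write $\eta_n=\sum_{F\ni S}t_Fb_F$ with $t_F\ge0$. Since $S$ is bounded and there are finitely many facets, there is a non-random $\theta>0$ such that, for all large $n$,

$$(4.4)\qquad t_F\ge\theta n\quad\text{for some facet } F\ni S.$$

*Step 2.* Let $M_n^v=\sum_{j<n}[v(X_{j+1})-P(f)v(X_j)]$, and let $R_n$ be the sum of the first $n$ rewards $r$. On every path, and simultaneously for all $p\in\partial\Gamma$,

$$v(X_n)-v(X_0)=M_n^v-R_n,\qquad u_p(X_n)-u_p(X_0)\le\ell_p\cdot M_n-R_n .$$

Taking $p=S$ gives

$$(4.5)\qquad v(X_n)-S\cdot X_n\ge M_n^v-\ell_S\cdot M_n-C.$$

We claim that

$$(4.6)\qquad E|M_n^v-\ell_S\cdot M_n|=o(\sqrt n).$$

The increments of $M_n^v-\ell_S\cdot M_n$ are bounded by the oscillation of $v-u_S$ near $X_n$, so they tend to zero a.s. by lemma 2.2.

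Fix $l$ and put $\ell'=E[\ell_S\mid X_0,\dots,X_l]$. For $n\ge l$, the process $M^v_n-\ell'\cdot M_n$ is a martingale with uniformly bounded increments. The upper limit of their absolute values is a.s. at most $C|\ell_S-\ell'|$. Orthogonality of the increments and Fatou's lemma give

$$\limsup_n n^{-1}E(M_n^v-\ell'\cdot M_n)^2\le C\,E|\ell_S-\ell'|^2.$$

Moreover, $E|(\ell_S-\ell')\cdot M_n|\le C\sqrt n\,(E|\ell_S-\ell'|^2)^{1/2}$. Letting $l\to\infty$ proves (4.6).

*Step 3.* Given $t$, take $n=\lceil t/\theta\rceil$. If $F$ satisfies (4.4), then $\eta_n-tb_F\in\mathcal N(S)$. By (4.2) and the definition of $\psi_S$, we have for all $\xi$

$$\psi_S(tb_F+\xi)\ge\psi_S(\eta_n+\xi)\ge v(X_n)-S\cdot X_n-|s(X_n)-S|\,\big(|X_n-\eta_n|+|\xi|\big).$$

By (4.5) and (4.6), the negative part of $v(X_n)-S\cdot X_n$ is $o(\sqrt t)$ in probability. By (4.3), $|X_n-\eta_n|/\sqrt t$ is bounded in probability. Since $s(X_n)\to S$, part (b) follows. □

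For a finite set $\Sigma\subset\partial\Gamma$, call the inclusion-maximal sets among the $\Sigma\cap F$ the *blocks* of $\Sigma$. Thus $\Sigma$ is separated if and only if all its blocks are singletons.

**THEOREM 4.3.** *(Finiteness and matching.) Let $g>g_0$ and $v\in V$.*

(a) *$\Lambda$ has at most $m$ points. Hence $n^*=|\Sigma(v)|\le m$, and $v(x)=\max_{p\in\Sigma(v)}p\cdot x+o(|x|)$.*

(b) *One can assign to each slope of $v$ a block of $\Sigma(v)$ containing it, in such a way that different slopes receive different blocks.*

PROOF. (a) Suppose that $\Lambda$ contains $m+1$ points. Surround them by neighbourhoods at mutual distances at least $\delta>0$. Each neighbourhood contains $S$ with positive probability. Take $\varepsilon$ from lemma 4.1. For large $t$, lemma 4.2 provides in each neighbourhood a point of $\Lambda$ that $\varepsilon$-occupies a facet at time $t$. By lemma 4.1 these $m+1$ facets are different, which is impossible.

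(b) Put $\Sigma=\Sigma(v)$. Each point of $\Lambda$ now has positive probability. So, for every $\varepsilon$ and all large $t$, each $p\in\Sigma$ $\varepsilon$-occupies some facet $F$ at time $t$.

Represent each block by one facet. Choose a representative $F'$ with $\Sigma\cap F\subseteq\Sigma\cap F'$. For $p'\in\Sigma\cap F$, both $(p'-p)\cdot b_F$ and $(p'-p)\cdot b_{F'}$ vanish. For the other $p'\in\Sigma$, we have $(p'-p)\cdot b_F<0$. There are finitely many cases, so one $\sigma\in(0,1]$ ensures

$$h(tb_F-t'b_{F'})\le p\cdot(tb_F-t'b_{F'})\qquad\text{for }0\le t'\le\sigma t.$$

By (4.2), $\psi_p(t'b_{F'}+\xi)\ge\psi_p(tb_F+\xi)$. Thus, for large $t$, the slope $p$ $(2\varepsilon/\sqrt\sigma)$-occupies $F'$ at time $\lfloor\sigma t\rfloor$. For small $\varepsilon$ and large $t$, lemma 4.1 shows that different slopes obtain different representatives. □

Call $v\in V$ *regular* if $\Sigma(v)$ is separated.

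**COROLLARY 4.4.** *If $v$ is not regular, the incidence graph of its slopes and their blocks contains a cycle. Consequently:*

(a) *If $d=1$, every $v\in V$ is regular.*

(b) *If $d=2$ and $v\in V$ is not regular, then $\Gamma$ is a bounded polygon and $\Sigma(v)$ is the set of all its vertices.*

PROOF. Retain only the blocks with at least two points, and the slopes in them. By maximality, these slopes lie in no singleton block. Theorem 4.3(b) therefore shows that the retained graph has at most as many slopes as blocks. Each block has degree at least two, so the graph has at least as many edges as nodes, and it contains a cycle.

For $d=1$ the facets are points, so all blocks are singletons. For $d=2$, each slope on the cycle lies on two sides of $\Gamma$ and is therefore a vertex. Consecutive slopes are the two ends of a side, so the cycle runs around the whole boundary. Hence $\Gamma$ is bounded and equals $\operatorname{conv}\Sigma(v)$. □

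REMARK 2. Property A cannot be dropped. Take deterministic unit steps on $\mathbb Z^3$, with $q=0$ and $T=g=1$. Then $v(x)=x_1+(x_2^2+x_3^2)^{1/2}$ solves (1.1), and it has a circle of slopes.

## V. THE $n^*$ DEGREES OF FREEDOM

We now determine all solutions with a given separated set of slopes. One barrier gives both existence and uniqueness. We write $u_\alpha$ for $u_{p_\alpha}$.

**LEMMA 5.1.** *Let $p_1,\dots,p_J\in\Gamma$, with $J\ge2$, satisfy $\lambda(\frac12(p_\alpha+p_\beta))\le-\delta<0$ for $\alpha\ne\beta$. There are $L\geq 1$ and $a>0$, depending only on the program, $g$, $\delta$, $J$ and a bound for the $|p_\alpha|$, such that for every $y\in\mathbb R^J$ the function*

$$w=\frac1a\log\sum_\alpha e^{a(u_\alpha+y_\alpha)}$$

*satisfies $Q^Lw\le w$.*

PROOF. Fix an initial state $x$ and any strategy for $L$ steps, with total reward $R_L$. By (2.2),

$$\rho_\alpha=u_\alpha(x)-E[R_L+u_\alpha(X_L)]\ge0.$$

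The function $\frac12(u_\alpha+u_\beta)$ differs by a bounded amount from $u_{(p_\alpha+p_\beta)/2}$. Hence (2.2) also gives $\rho_\alpha+\rho_\beta\ge2L\delta-C$ for $\alpha\ne\beta$. Choose $L$ so that the right side is at least one.

The weights $\pi_\alpha=e^{a(u_\alpha(x)+y_\alpha-w(x))}$ sum to one. Number them in decreasing order. Then

$$\sum_\alpha\pi_\alpha\rho_\alpha\ge\pi_2(\rho_1+\rho_2)\ge\pi_2.$$

The variables $\xi_\alpha=u_\alpha(X_L)-u_\alpha(x)$ are bounded. For $a\le1$, the inequality $\log t\le t-1$ gives

$$w(X_L)-w(x)\le\xi_1+\frac1a\sum_{\alpha\ge2}\pi_\alpha\big(e^{a(\xi_\alpha-\xi_1)}-1\big)\le\sum_\alpha\pi_\alpha\xi_\alpha+Ca\pi_2 .$$

Therefore $E[R_L+w(X_L)]-w(x)\le(Ca-1)\pi_2$, which is non-positive for small $a$. Maximize over the strategy. □

For a separated set $\Sigma=\{p_1,\dots,p_{n^*}\}$ and $\eta>0$, define

$$D_\alpha(\eta)=\{x\in\Omega\mid(p_\alpha-p_\beta)\cdot x\ge\eta|x|\text{ for all }\beta\ne\alpha\}.$$

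If $p_\alpha\in F$, then $(p_\alpha-p_\beta)\cdot b_F>0$ for all $\beta\ne\alpha$. We may therefore take $\eta$ so small that each $D_\alpha(\eta)$ contains all states in a non-empty open cone, and we always do so. These cones take over the role of the recurrent classes in [13].

**THEOREM 5.2.** *(Characterization of the regular solutions.) Let $g>g_0$, and let $\Sigma=\{p_1,\dots,p_{n^*}\}$ be separated.*

(a) *For every $y\in\mathbb R^{n^*}$, the limit*

$$v^y=\lim_{n\to\infty}Q^n\big[\max_\alpha(u_\alpha+y_\alpha)\big]$$

*exists, belongs to $V$, and has slope set $\Sigma$. With $C$ independent of $y$,*

$$(5.1)\qquad0\le v^y-\max_\alpha(u_\alpha+y_\alpha)\le C.$$

(b) *$v^y(x)-u_\alpha(x)\to y_\alpha$ as $x\to\infty$ in $D_\alpha(\eta)$. Moreover, $\sup_x(v^y-v^{y'})(x)=\max_\alpha(y_\alpha-y'_\alpha)$.*

(c) *Every $v\in V$ with $\Sigma(v)=\Sigma$ equals $v^y$ for exactly one $y$.*

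PROOF. If $\Sigma(v)=\Sigma$, then $\Lambda\subseteq\partial\Gamma\cap\operatorname{conv}\Sigma$. By separation this intersection is $\Sigma$, so $\Lambda=\Sigma$. For $n^*=1$ the theorem now follows from (3.1). Assume that $n^*\ge2$.

(a) The midpoints of distinct points of $\Sigma$ are interior to $\Gamma$, so lemma 5.1 applies. Put $\underline v=\max_\alpha(u_\alpha+y_\alpha)$. Then

$$Q\underline v\ge\underline v,\qquad\underline v\le w\le\underline v+a^{-1}\log n^*,\qquad Q^{nL}\underline v\le w.$$

Hence $Q^n\underline v$ increases to a fixed point $v^y$ with $\underline v\le v^y\le w$. This gives (5.1), and shows that $v^y$ is Lipschitz. Each $p_\alpha$ is the only point of $\Sigma$ on some facet, so it is extreme in $\operatorname{conv}\Sigma$. Thus $\Sigma(v^y)=\Sigma$.

(b) Both $\underline v-u_\alpha$ and $w-u_\alpha$ tend to $y_\alpha$ in $D_\alpha(\eta)$. Monotonicity of $Q$ gives $v^y-v^{y'}\le\max_\alpha(y_\alpha-y'_\alpha)$, and the limits show that this bound is the supremum.

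(c) Uniqueness of $y$ follows from (b). Let $\Sigma(v)=\Sigma$, and let $f$ be maximizing for $v$.

*Step 1: $f$ is $p_\alpha$-optimal at all but finitely many states of $D_\alpha(\eta)$.*

By (3.2) and theorem 3.1(c), $s(x)\cdot x\ge v(x)-C\ge p_\alpha\cdot x-o(|x|)$. Hence, in $D_\alpha(\eta)$,

$$\eta|x|\,\Pr\nolimits_x(S\ne p_\alpha)\le(p_\alpha-s(x))\cdot x\le o(|x|).$$

So $s(x)\to p_\alpha$ at infinity in $D_\alpha(\eta)$, and likewise in $D_\alpha(\eta/2)$. By (3.1), every sequence tending to infinity in $D_\alpha(\eta)$ satisfies (2.3) with $p=p_\alpha$. Lemma 2.2 gives the claim.

*Step 2: $|s(x)-p_\alpha|\le Ce^{-c|x|}$ in $D_\alpha(\eta)$.*

Start at $x\in D_\alpha(\eta)$. Apply lemma 2.3 with $p'=\frac12(p_\alpha+p_\beta)$, and let $\delta$ be as in lemma 5.1. As long as only $p_\alpha$-optimal alternatives have been used,

$$(p_\alpha-p_\beta)\cdot X_n\ge\eta|x|+2\delta n-C_1(1+|M_n|)\qquad(\beta\ne\alpha).$$

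By Azuma's inequality, summed over $n$, the event

$$C_1(1+|M_n|)\le\tfrac12\eta|x|+\delta n\quad\text{for all }n$$

has probability at least $1-Ce^{-c|x|}$. On this event, the preceding bound gives

$$(5.2)\qquad(p_\alpha-p_\beta)\cdot X_n\ge\tfrac12\eta|x|+\delta n .$$

Since $|X_n|\le|x|+Cn$, inequality (5.2) places $X_n$ in $D_\alpha(\eta')$ for a fixed $\eta'>0$. It also gives $|X_n|\ge c(|x|+n)$. If $|x|$ is large, step 1 shows that the next alternative is again $p_\alpha$-optimal. By induction, (5.2) holds for all $n$, so $S=\lim s(X_n)=p_\alpha$ on this event. The claim follows.

*Step 3: the constants $y_\alpha$ and the lower bound.*

Put $\varphi=v-u_\alpha$. For states $x,x'$ of equal phase, (3.1) gives

$$(5.3)\qquad(s(x)-p_\alpha)\cdot(x'-x)\le\varphi(x')-\varphi(x)\le(s(x')-p_\alpha)\cdot(x'-x).$$

Apply this to states of $D_\alpha(\eta)$ with norms in $[2^j,2^{j+2}]$. By step 2, the resulting bounds are summable over $j$. Thus, in each phase, $\varphi$ has a finite limit at infinity in $D_\alpha(\eta)$. By lemma 2.2, the limit $y_\alpha$ is the same for all phases. It does not depend on $\eta$, because the cones are nested.

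Now fix any $x'$, and let $x\to\infty$ in $D_\alpha(\eta)$ in the left half of (5.3). This gives $\varphi(x')\ge y_\alpha$. Hence $v\ge\max_\alpha(u_\alpha+y_\alpha)$, and iterating $Q$ yields $v\ge v^y$.

*Step 4: the upper bound.*

We know that $v-v^y\to0$ at infinity in the cones. To control the region between them, choose $\sigma>0$ so small that all points

$$\tfrac12(p_\alpha+p_\beta)\pm\sigma e_j\qquad(\alpha\ne\beta,\ 1\le j\le d)$$

are interior to $\Gamma$. Apply lemma 5.1 to these points together with $\Sigma$. By (5.1), we may add a constant to the resulting function $w'$ so that $w'\ge v^y$.

Take $\eta\le\sigma/\sqrt d$, and let $x$ lie in none of the $D_\alpha(\eta)$. If $h(x)=p_\alpha\cdot x$, then some $\beta\ne\alpha$ has $(p_\alpha-p_\beta)\cdot x<\eta|x|$. Therefore

$$w'(x)\ge h(x)+\frac{\sigma}{2\sqrt d}\,|x|-C.$$

For $0<\varepsilon<1$, put $w_\varepsilon=(1-\varepsilon)v^y+\varepsilon w'$. Since $v\le h+C$ and $v^y\ge h-C$, the difference $w_\varepsilon-v$ tends to $+\infty$ outside the cones. Inside them it is at least $v^y-v$. Thus

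$$\liminf_{|x|\to\infty}(w_\varepsilon-v)(x)\ge0.$$

By convexity, $Q^Lw_\varepsilon\le w_\varepsilon$. So, under $f$, the process $(w_\varepsilon-v)(X_{nL})$ is a supermartingale that is bounded from below. Lemma 4.2(a) and Fatou's lemma give $w_\varepsilon\ge v$. Letting $\varepsilon\to0$, we obtain $v^y\ge v$. □

**COROLLARY 5.3.** *For $v\in V$, the following are equivalent:*

(a) *$v$ is regular;*

(b) *$v-h$ is bounded;*

(c) *$v(x)\ge h(x)-o(|x|^{1/2})$.*

PROOF. Theorem 5.2 shows that (a) implies (b), and (b) implies (c).

Under (c), we have $\psi_p(\zeta)\ge-\varepsilon|\zeta|^{1/2}-C(\varepsilon)$ for all $p\in\Sigma(v)$ and $\varepsilon>0$. So each slope $C\varepsilon$-occupies every facet containing it, at all large times. By lemma 4.1, no facet contains two slopes. □

REMARK 3. In the terminology of [13], all $n^*$ degrees of freedom of a regular solution are globally independent. The bound $n^*\le m$ is attained by choosing one point in the relative interior of each facet. Counting the slopes as well as the constants, a regular solution depends on at most $dm$ real parameters.

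## VI. CONNECTEDNESS OF V: AN EXCEPTIONAL SOLUTION

In this section functions carry the topology of pointwise convergence, and we add the following assumption.

**B:** *For all $x,x'$, some policy leads from $x$ to $x'$ in a number of steps with finite mean.*

Example 1 has property B. Let the controller always choose a step that reduces the largest coordinate distance to $x'$. Then $|X_n-x'|^2$ has drift at most $-1$ outside a finite set, and Foster's criterion applies.

The next proof represents the solution set as a decreasing intersection of retracts, a device due to ARONSZAJN [3].

**THEOREM 6.1.** *Assume A and B, and let $V$ be non-empty. Then $W=\{v\in V\mid v(o)=0\}$ is compact and connected, and every continuous map from $W$ into the unit circle has a continuous logarithm. In particular, $V$ is connected.*

*In example 1, the assertions on $W$ also hold for its subset $W^\circ$ of functions invariant under rotation by a right angle.*

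PROOF. Let $\mathcal S$ be the convex set of Lipschitz functions $w$ with $w\ge Qw$ and $w(o)=0$. If $\tau$ is a passage time from $x$ to $x'$ with finite mean, optional stopping gives $w(x)\ge w(x')-\max|r|\,E\tau$. By periodicity, the members of $\mathcal S$ have a common Lipschitz bound. Hence $\mathcal S$ is compact and metrizable.

Let $\mathcal S_n$ consist of the $w\in\mathcal S$ with $w=Qw$ on $\Omega_n=\{|x|\le n\}$. Every policy leaves $\Omega_n$ a.s. So for $w\in\mathcal S$ there is a unique $\hat w$ that equals $w$ off $\Omega_n$ and satisfies $\hat w=Q\hat w$ on $\Omega_n$. It is the value of the program stopped on leaving $\Omega_n$, with terminal reward $w$.

The function $\hat w$ depends continuously on $w$, and $\hat w\le w$. Off $\Omega_n$ we have $\hat w=w\ge Qw\ge Q\hat w$. Thus $w\mapsto\hat w-\hat w(o)$ retracts $\mathcal S$ onto $\mathcal S_n$, and $\mathcal S_n$ is compact and contractible.

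The set $W$ is the decreasing intersection of the $\mathcal S_n$, so it is compact and connected. A continuous map from $W$ into the circle extends to a neighbourhood of $W$ in $\mathcal S$. That neighbourhood contains some $\mathcal S_n$, on which the extension has a continuous logarithm.

For $W^\circ$, use the rotation invariant members of $\mathcal S$. They include $w=0$, and the retractions preserve the invariance. □

**THEOREM 6.2.** *(Existence of a non-regular solution.) In example 1 there is a solution $v\in V$, invariant under rotation by a right angle, with*

$$v(x)=|x_1|+|x_2|+o(|x|).$$

*Its slopes are the four vertices of $\Gamma$, and $\liminf_{|x|\to\infty}|x|^{-1/2}\,(v(x)-|x_1|-|x_2|)<0$.*

PROOF. The slope set of a member of $W^\circ$ is rotation invariant and has at most four points, by theorem 4.3. It is therefore the orbit of a point $(1,t)$ with $-1<t\le1$. Assume to the contrary that $t=1$ does not occur.

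*Step 1: $W^\circ$ is a one-to-one continuous image of an open interval.*

For $|t|<1$ the orbit is separated. By theorem 5.2, an invariant solution with these slopes has four equal constants $y_\alpha$. Hence exactly one member $v_t$ of $W^\circ$ has this slope set, and $W^\circ=\{v_t\mid-1<t<1\}$.

By lemma 5.1, the constant in (5.1) is locally uniform in $t$. So if $t_n\to t\in(-1,1)$, every limit point of $v_{t_n}$ has the same slopes as $v_t$, and equals $v_t$. Thus $t\mapsto v_t$ is continuous and one-to-one.

*Step 2: any two compact connected subsets of $W^\circ$ have a connected intersection.*

We use the method of EILENBERG [7], with two facts on separable metric spaces ([9], theorems III 2 and VI 4). A countable union of closed sets of dimension at most one has dimension at most one. In a space of dimension at most one, every continuous map from a closed subset into the circle extends to the whole space.

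By step 1, $W^\circ$ is a countable union of arcs. So theorem 6.1 implies that every continuous map from a closed subset of $W^\circ$ into the circle has a continuous logarithm.

Suppose that $G,G'$ are compact and connected, and that $G\cap G'$ splits into disjoint non-empty closed sets $G_0,G_1$. Choose a continuous real function $\varphi$ that equals $0$ on $G_0$ and $1$ on $G_1$. The map equal to $e^{i\pi\varphi}$ on $G$ and to $e^{-i\pi\varphi}$ on $G'$ is continuous on $G\cup G'$. Its logarithm differs by one constant from $i\pi\varphi$ on $G$, and by another from $-i\pi\varphi$ on $G'$. Evaluation on $G_0$ shows that the two constants are equal, and evaluation on $G_1$ shows that they are not. This proves the claim.

*Step 3: the contradiction* (cf. BORSUK [4]).

By step 2, applied with an arc as one of the two sets, a compact connected set that contains $v_t$ and $v_{t'}$ contains the whole arc between them. Let $Z_t$ be the closure of $\{v_{t'}\mid t\le t'<1\}$, and put $Z=\bigcap_tZ_t$. The set $Z$ is compact and non-empty; let $v_{t_0}\in Z$. Each $Z_t$ is compact and connected and contains $v_{t_0}$, so it contains all $v_{t'}$ with $t'\ge t_0$. Hence so does $Z$.

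Every point of $Z$ is a limit of points $v_{t_n}$ with $t_n\to1$, and these eventually belong to $Z$. Therefore each closed set $Z\cap\{v_t\mid|t|\le1-1/n\}$ is nowhere dense in $Z$. These sets cover $Z$, which contradicts Baire's theorem.

Thus $t=1$ occurs. The last assertion of the theorem follows from corollary 5.3. □

For example 1 the list of possible slope sets is therefore complete: it consists of the separated subsets of the boundary of the square, and the set of its four vertices.
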